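# Disinformation, Harm Budgets, and Private Costs: The Exact Price of Regulating Patient Platforms Without Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator of social media can see the harm that disinformation causes. It cannot see how much effort platforms spend on prevention, or what that effort costs them. Khan and Wright showed that, without fines for harm, their adaptive public standard induces optimal effort only by overreacting, and that no adjustment of it suits every cost function. They asked for mechanisms that elicit costs.

We determine how well such mechanisms can do when the regulator can commit and may levy a tax before any harm occurs. We assume smooth convex costs, and outcome probabilities that are positive and affine in each platform's effort. Efficient effort must be unique, interior, nondegenerate, and not itself an auditable standard.

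As the discount factor tends to one, every regulation loses at least an explicit constant $L^*$ in total discounted welfare, even if all costs are known. The constant is a Cramér–Rao bound. In the single-platform model of Khan and Wright, selling a *harm budget* attains $L^*$ without knowledge of the cost or harm function, provided the backlash is a sufficient deterrent. Now suppose that several platforms cause harm that cannot be attributed, and that the regulator knows the harm technology and can hold a platform to maximal effort. Then one regulation has an exact ex post equilibrium with bounded loss for all such private costs. Another attains $L^*$ when costs come from known finite lists in which changing one platform's cost changes the efficient effort.

## 1 Introduction

Strict liability would make a platform weigh the harm from disinformation against the cost of preventing it. Khan and Wright [1] argue that this remedy is impractical, since a harmful event can rarely be traced to a particular failure of moderation. They study a public standard that decays as bad actors learn to evade it and tightens after each harmful event. Their conclusions are discouraging: the standard must overreact, and it cannot be calibrated without knowing the platform's costs. They suggest taxing the platform on a report of those costs, and leave the design open.

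This raises a basic question. *How much welfare must a regulator give up because it cannot charge for harm, and how much more because it does not know costs?* Let $T=1/(1-\gamma)$ be the effective horizon at discount factor $\gamma$. A fixed overreaction after every harmful event wastes an amount proportional to $T$. Under the assumptions of Section 3, we show that the unavoidable waste as $T\to\infty$ is the constant

$$L^*=\tfrac12\,\mathbf 1^\top (A^{-1}\circ J)^{-1}\mathbf 1 .$$

Here $A$ is the Hessian of social cost, $J$ is the Fisher information that outcomes carry about effort, and $\circ$ is the entrywise product. The constant is a total over the entire future, not a loss per period.

Section 2 discusses earlier work and Section 3 describes the model. Section 4 contains four theorems.

1. No regulation has a limiting loss below $L^*$, even with known costs, arbitrary memory, randomization and private communication. All regulations that attain $L^*$ produce asymptotically the same response to harm (Theorem 1).
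2. For one platform facing a decaying standard with a sufficiently costly backlash, a harm budget attains $L^*$ under every best response. The regulator needs only the discount factor and the damage per event (Theorem 2).
3. For several platforms, suppose the regulator knows the harm technology and can impose maximal effort indefinitely. Then a regulation that uses no prior information about costs has bounded loss in an exact ex post equilibrium (Theorem 3).
4. With the same powers, $L^*$ is attained when private costs come from known finite lists whose members lead to different efficient efforts (Theorem 4).

In the settings of Theorems 2 and 4, the total value of knowing the platforms' costs therefore tends to zero.

## 2 Background and Related Work

### 2.1 Repeated Moral Hazard

Patient parties can approach efficiency under suitable conditions [2, 3]. In Fudenberg, Holmström and Milgrom [4], an agent does so by spreading each shock over the whole future, and our platform uses its budget in the same way. Sannikov [5] studies the patient limit for one agent with known preferences, wages and Brownian output. That analysis is the nearest precedent for a loss of the form curvature times variance. Theorem 4 uses the promised-value method [6].

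Hörner and Takahashi [7] and Sugaya and Wolitzky [8] identify the power of $1-\gamma$ at which inefficiency vanishes when payoffs are known. Our lower bound builds on the idea in [8, 9] that incentives require payoffs to covary with likelihood ratios. What we add is the exact constant for a team, the effort process that attains it, and its attainment under persistent private costs. We know of no earlier result that provides these.

### 2.2 Budgets and Mechanism Design

For repeated allocation without money and known smooth value distributions, the best average loss has order $1-\gamma$ [10, 11]. Chassang [12] gives prior-free contracts that use payments contingent on performance, and whose total shortfall from their benchmark is of order the square root of the horizon. Our harm budget is also prior-free, has bounded loss, and matches the informed regulator's constant on each instance that it covers.

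The instruments themselves are familiar. The budget is a discounted quota [13], or a stock of bankable permits [14], applied to random harm. Our taxes are Groves payments [15]. Holding each member of a team responsible for a joint outcome goes back to [16, 17]. From Kandori and Matsushima [18] we borrow announcements that affect only the evaluation of other players.

## 3 Modeling Regulation Without Liability

### 3.1 Effort and Harm

There are $n$ platforms. In each period $t=0,1,\dots$, platform $i$ privately chooses effort $e_{i,t}\in[0,1]$ at cost $c_i(e_{i,t})$. Cost functions are nonnegative and $C^2$, with $c_i'>0$ and $c_i''>0$ on $[0,1]$. A public outcome $y_t$ is then drawn from a finite set with probabilities $p(y\mid e_t)$, and causes damage $D(y_t)$. Write $d(e)=\sum_y p(y\mid e)D(y)$.

**Assumption 1.** On $[0,1]^n$, each $p(y\mid e)$ is positive and affine in each $e_i$ separately, and $\partial_i d<0$ for every $i$.

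One can read $1-e_i$ as the probability of a hidden lapse at platform $i$. Lapses are independent, and the outcome is an arbitrary full-support random function of the set of lapses. Outcomes may differ in severity and may carry partial evidence about who was responsible, or none.

Khan and Wright have one platform and a harm indicator $H_t$. Harm causes damage $D>0$ and has probability $h(e)$, where $h'<0$ and $h''\ge0$. We take $h$ to be $C^2$ with values in $(0,1)$. Measuring effort by $(h(0)-h(e))/(h(0)-h(1))$ makes $h$ affine and preserves our conditions on $c$. Their setting is then a special case of ours.

The social cost per period is $K(e)=\sum_i c_i(e_i)+d(e)$, with minimum $K^*$. For a process $X$, write $\langle X\rangle=\sum_t\gamma^t\,\mathbb E X_t$. We measure performance by

$$\mathrm{Loss}=\langle K(e)-K^*\rangle .$$

### 3.2 Standards and Taxes

The auditable standards form a closed set $S\subseteq[0,1]$ containing $0$. As in [1], audits secure compliance: a platform facing a standard must exert at least that much effort. Nothing further about its effort is observed.

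**Definition 1.** A *regulation* is a rule to which the regulator commits. It collects initial reports and levies taxes that depend only on them. In each period it assigns each platform a standard in $S$. The assignment may be random and may depend on all past outcomes and on arbitrary public or private messages.

No payment depends on whether harm occurs. Participation is mandatory, and each platform minimizes its tax plus $\langle c_i(e_i)\rangle$. *Equilibrium* means Nash equilibrium. In an *ex post equilibrium*, each platform's strategy uses only its own cost function, and the strategies form an equilibrium at every permitted cost profile.

**Definition 2.** A cost profile is *regular* if $K$ has a unique minimizer $e^*$, this minimizer is interior, $A=\nabla^2K(e^*)$ is positive definite, and $e_i^*\notin S$ for every $i$.

The last condition says that the regulator cannot simply audit efficient moderation. For the discrete standards of [1], it excludes only a coincidence.

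All limits are taken as $\gamma\to1$ with the other primitives fixed. Constants may depend on those primitives.

## 4 Formal Results

### 4.1 The Least Loss Under Any Standard

Let $\xi_i(y\mid e)=\partial_i p(y\mid e)/p(y\mid e)$. Write $\xi(y)=\xi(y\mid e^*)$, and let $\mathbb E_*$ denote expectation under $p(\cdot\mid e^*)$. The Fisher information is $J=\mathbb E_*[\xi\xi^\top]$. Its diagonal is positive because $\partial_i d\ne0$.

Choose $\alpha>0$ with $A^{-1}\succeq\alpha I$. Entrywise products of positive semidefinite matrices are positive semidefinite, so $A^{-1}\circ J\succeq\alpha\,\mathrm{diag}(J)\succ0$. We may therefore define

$$\lambda=(A^{-1}\circ J)^{-1}\mathbf 1,\qquad L^*=\tfrac12\sum_i\lambda_i,\qquad u(y)=A^{-1}\mathrm{diag}(\lambda)\,\xi(y).$$

Direct multiplication gives

$$\mathbb E_*u=0,\qquad \mathbb E_*[u_i\xi_i]=1,\qquad \mathbb E_*[u^\top Au]=2L^*>0. \tag{1}$$

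Let $m(e)=\sum_yp(y\mid e)u(y)$, and define

$$q_t=-\frac1T\sum_{s<t}\bigl(u(y_s)-m(e_s)\bigr).$$

The first lemma shows that a loss of $L^*$ remains even after a few exceptional periods are discarded. Proofs of all statements are in the appendix.

**Lemma 1.** Fix a regular profile. Take regulations and equilibria with $\gamma\to1$ and $\mathrm{Loss}=O(1)$, and events $N_t$ with $\langle\mathbb 1_N\rangle=O(1)$. Then, for a constant $\kappa'>0$,

$$\bigl\langle (K(e)-K^*)\mathbb 1_{N^c}\bigr\rangle\ \ge\ L^*+\kappa'\bigl\langle|(e-e^*)\mathbb 1_{N^c}-q|^2\bigr\rangle-o(1).$$

**Theorem 1.** Fix a regular profile. Every sequence of regulations and equilibria with $\gamma\to1$ satisfies $\liminf\mathrm{Loss}\ge L^*$, even if the regulations depend on the true costs. If $\mathrm{Loss}\to L^*$, then $\langle|e-e^*-q|^2\rangle\to0$.

Suppose that the regulator sees only whether harm occurred, which happens with probability $h(e)$. Then (1) forces $u_i=(H-h)/\partial_ih$, with $h$ and its derivatives evaluated at $e^*$. Hence

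$$L^*=\frac{h(1-h)}2\sum_{i,j}\frac{A_{ij}}{\partial_ih\,\partial_jh},\qquad q_{i,t}=\frac1{T|\partial_ih|}\sum_{s<t}\bigl(H_s-h(e_s)\bigr).$$

The optimal reaction to harm is thus small and permanent. To first order, each unexpected event makes every platform prevent one additional discounted event in the future. With $n$ platforms and no attribution, harm is repaid $n$ times over. By contrast, a backlash to a fixed $e_h>e^*$ is in force with probability at least $\min h$ in every period after the first, so it loses order $T$.

The formula also prices attribution. Let $h=\sum_ih_i(e_i)$, with equal shares at $e^*$. Then $A$ is diagonal and $L^*=\frac12\sum_ic_i''/J_{ii}$. Revealing which platform caused each event changes $J_{ii}$ from $h_i'^2\bigl(\frac1h+\frac1{1-h}\bigr)$ to $h_i'^2\bigl(\frac nh+\frac1{1-h}\bigr)$. It therefore divides $L^*$ by $n(1-h)+h$.

### 4.2 Optimal Regulation Under a Decaying Standard

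Consider the single platform of [1], with $S$ finite. In their *backlash regime*, the standard moves to its highest level $e_h$ after each harmful event and otherwise drifts downward. Let $g$ be the probability that it leaves $e_h$ in a period without harm. Let $\underline h\in[0,h(1)]$ be a known lower bound on the probability of harm. The choice $\underline h=0$ requires no knowledge of $h$.

**Definition 3 (harm budget).** At time zero the platform buys an integer number $k_0\in[T\underline h,\,T+1]$ of permits at price $D$ each. Its balance earns interest and falls by one for each harmful event:

$$k_{t+1}=(k_t-H_t)/\gamma .$$

The standard is $0$ until the first time $\tau$ at which $k_\tau<T\underline h$. The backlash regime then starts at $e_h$ and continues forever.

Permits cannot be bought or sold later. The balance falls only after harm, so the standard is raised only when the model of [1] allows it.

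A platform can spread its balance evenly over the future, which makes the balance a martingale. The next lemma gives the cost of doing so.

**Lemma 2.** Let $f$ be $C^2$ near a compact set $Q\subset\mathbb R^n$. For each $\gamma$, let $X$ be a martingale with deterministic $X_0\in Q$ and increments $O(1/T)$, stopped at the first time $\sigma$ with $|X_\sigma-X_0|>T^{-1/4}$. Let $F$ be a uniformly bounded process with $F_t=f(X_t)$ for $t<\sigma$. Then, uniformly in $X_0$,

$$T\,\mathbb E\gamma^\sigma\to0\quad\text{and}\quad\langle F\rangle=Tf(X_0)+O(1).$$

Suppose also that $X_0\to\bar x$, and that $T^2$ times the conditional covariance of the increments tends to $\Sigma$ uniformly before $\sigma$. Then

$$\langle F\rangle=Tf(X_0)+\tfrac12\mathrm{tr}\bigl(\nabla^2f(\bar x)\Sigma\bigr)+o(1).$$

**Theorem 2.** Suppose that the instance is regular and that the backlash is a sufficient deterrent:

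$$\varphi\,c(e_h)+D\underline h>K^*,\qquad\text{where }\varphi=\frac{h(1)}{h(1)+(1-h(1))g}. \tag{2}$$

Then, under the harm budget, every choice of best responses satisfies

$$\mathrm{Loss}\ \longrightarrow\ L^*=\frac{h(e^*)(1-h(e^*))\,\bigl(c''(e^*)+Dh''(e^*)\bigr)}{2h'(e^*)^2}.$$

The expected discounted number of periods spent in the backlash regime tends to zero.

If $e_h=1$ and $\underline h=h(1)$, condition (2) holds for all sufficiently small $g$, because $K(1)>K^*$. In general it forces $e_h>e^*$. Overreaction thus remains as a threat, but its contribution to the loss vanishes.

Theorem 2 is consistent with the impossibility result of [1], which allows no initial tax. That result in fact extends to every history-dependent rule.

**Proposition 1.** Let $n=1$, and suppose that $c$ and $2c$ are both regular. No sequence of regulations without taxes has equilibrium loss $o(T)$ for both.

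### 4.3 Incentivizing Effort When Harm Cannot Be Attributed

A budget shared among platforms would invite free riding, so we give each platform its own account. In this subsection the regulator knows $p$, $D$ and $\gamma$, and has one further power.

**Assumption 2.** The blanket standard $1$ belongs to $S$ and can be imposed on any platform indefinitely.

The interpretation is that a rule blocking all risky activity leaves no classifier to evade. We use only the standards $0$ and $1$. Define

$$w_i(y,e_{-i})=\frac{D(y)-d(0,e_{-i})}{d(1,e_{-i})-d(0,e_{-i})},$$

where the first argument of $d$ is platform $i$'s effort. By Assumption 1, $w_i$ has mean $e_i$ under $p(\cdot\mid e)$, and $|w_i|\le R$ for a constant $R\ge1$.

**Definition 4 (effort accounts).** Platform $i$ starts with a debt $b_{i,0}\in[0,1]$. In each period, every platform privately announces its effort to the regulator. Given announcements $\hat e_t$, the regulator draws $z_{i,t}\in\{-R,R\}$ with mean $w_i(y_t,\hat e_{-i,t})$ and publishes

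$$b_{i,t+1}=(b_{i,t}-z_{i,t}/T)/\gamma .$$

Platform $i$ faces standard $0$ until its debt first exceeds $1$, and standard $1$ from then on.

Suppose the other platforms announce truthfully. Conditional on the past and on all current efforts,

$$\Pr[z_{i,t}=R]=\tfrac12(1+e_{i,t}/R).$$

Platform $i$ therefore faces a single-agent MDP that depends neither on the others' efforts nor on its own announcements. Let $V(b;c_i)$ be its least discounted cost from debt $b$. An optimal stationary policy exists, since the reachable states are countable, actions are compact, and costs and transitions are continuous in effort. Following such policies and announcing truthfully is optimal for every platform after every history.

**Lemma 3.** Consider this MDP with cost $c$ and initial debt $b\in[0,1]$, and let $\mu=\min c''$. Uniformly over $b$ and over strategies,

$$\langle e\rangle\ge Tb-O(1),\qquad \langle c(e)\rangle\ge Tc(b)+\tfrac\mu2\langle(e-b)^2\rangle-O(1).$$

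Moreover, $V(b;c)=Tc(b)+O(1)$ uniformly on compact subsets of $(0,1)$.

The accounts thus enforce an interior effort target at bounded cost. Taxes can then elicit the right target.

**Theorem 3.** Under Assumptions 1 and 2, for every $\gamma$ there is a regulation, independent of the true costs, with a truthful ex post equilibrium over all cost profiles. In this equilibrium, $\mathrm{Loss}=O(1)$ at every regular profile.

The accounts discard information in order to separate the platforms. To reach $L^*$, we use the statistic $u$ and keep the accounts in reserve for unlikely histories.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, and each $c_i$ belongs to a known finite list. Suppose that every resulting profile is regular, and that changing one platform's cost function always changes $e^*$. Then for $\gamma$ close to one there is a regulation with a truthful ex post equilibrium such that $\mathrm{Loss}\to L^*$ at every profile. The expected discounted number of periods with a positive standard tends to zero.

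Taking lists with one element, Theorems 1 and 4 show that an informed regulator's optimal loss converges to exactly $L^*$ at every regular profile, under Assumptions 1 and 2.

## 5 Conclusions

For patient platforms with regular costs, the price of doing without liability is set by two quantities: how well outcomes measure effort, and how costly it is for effort to fluctuate. A single platform that can be deterred pays exactly this price under a harm budget, although the regulator knows neither its costs nor its technology. Under Assumption 2, a lack of attribution can raise the price, but leaves it bounded.

### 5.1 Future Work

**Several platforms.** We have not shown that $L^*$ is attainable for several platforms with unrestricted private costs. Theorem 3 gives only bounded loss there. In Theorems 3 and 4, truthful effort announcements are only weakly optimal, and other equilibria and collusion are not ruled out.

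**Rare harm.** The results are limits for fixed instances. They are informative when many harmful events are expected within the effective horizon. They also require commitment and a known discount factor.

## 6 Ethical Considerations

A harm budget gives considerable power to whoever decides what counts as a harmful event. Our analysis treats that decision as given and offers no protection against its abuse. The fallback standards would suppress lawful speech, and bad luck can trigger them even when a platform behaves as intended. The effort cost in our model also omits losses to users that the platform does not bear. Any application would need to count them.

## References

[1] S. Khan and J. R. Wright. Disinformation, stochastic harm, and costly effort: A principal-agent analysis of regulating social media platforms. arXiv:2106.09847.

[2] R. Radner. Repeated principal-agent games with discounting. *Econometrica* 53, 1985.

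[3] D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. *Econometrica* 62, 1994.

[4] D. Fudenberg, B. Holmström and P. Milgrom. Short-term contracts and long-term agency relationships. *Journal of Economic Theory* 51, 1990.

[5] Y. Sannikov. A continuous-time version of the principal-agent problem. *Review of Economic Studies* 75, 2008.

[6] S. Spear and S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies* 54, 1987.

[7] J. Hörner and S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory* 165, 2016.

[8] T. Sugaya and A. Wolitzky. Nonrecursive dynamic incentives: A rate of convergence approach. *Theoretical Economics* 20, 2025.

[9] T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica* 91, 2023.

[10] S. Balseiro, H. Gurkan and P. Sun. Multiagent mechanism design without money. *Operations Research* 67, 2019.

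[11] M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

[12] S. Chassang. Calibrated incentive contracts. *Econometrica* 81, 2013.

[13] A. Frankel. Discounted quotas. *Journal of Economic Theory* 166, 2016.

[14] J. Rubin. A model of intertemporal emission trading, banking, and borrowing. *Journal of Environmental Economics and Management* 31, 1996.

[15] T. Groves. Incentives in teams. *Econometrica* 41, 1973.

[16] B. Holmström. Moral hazard in teams. *Bell Journal of Economics* 13, 1982.

[17] K. Segerson. Uncertainty and incentives for nonpoint pollution control. *Journal of Environmental Economics and Management* 15, 1988.

[18] M. Kandori and H. Matsushima. Private observation, communication and collusion. *Econometrica* 66, 1998.

## A Appendix

We use the identities $1+\gamma T=T$ and, for bounded $X$,

$$\sum_t\gamma^t\sum_{s<t}\mathbb EX_s=\gamma T\langle X\rangle. \tag{3}$$

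We also use the maximal Azuma–Hoeffding inequality. A real martingale $M$ with $M_0=0$ and increments bounded by $\beta$ satisfies

$$\Pr\Bigl[\max_{s\le t}|M_s|\ge r\Bigr]\le2\exp\bigl(-r^2/(2t\beta^2)\bigr).$$

In particular, $\mathbb EM_t^4=O(\beta^4t^2)$.

### Proof of Lemma 1

Write $x_t=e_t-e^*$. Regularity and compactness give $K(e)-K^*\ge\kappa|e-e^*|^2$ for some $\kappa>0$. Hence $\langle|x|^2\rangle=O(1)$, and Cauchy–Schwarz gives $\langle|x|\rangle=O(\sqrt T)$.

**Step 1: the incentive identity.** Choose $\delta>0$ so that each interval $[e_i^*-2\delta,e_i^*+2\delta]$ lies in $(0,1)$ and misses $S$. Define

$$\chi_{i,s}=\mathbb 1\{|x_{i,s}|\le\delta\},\qquad \zeta_{i,s}=\chi_{i,s}\,\xi_i(y_s\mid e_s),\qquad Z_t=\sum_{s<t}\zeta_s .$$

Since $\sum_y\partial_ip(y\mid e)=0$, the process $Z$ is a martingale with bounded increments.

Fix $i$, $s$ and $|\theta|\le\delta$. Let platform $i$ add $\theta\chi_{i,s}$ to its effort in period $s$, and otherwise behave as though it had not done so. This is feasible: when $\chi_{i,s}=1$, its standard is at most $e_i^*+\delta$, and hence below $e_i^*-2\delta$.

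By affinity, the deviation multiplies the joint law of intended efforts, messages, standards and outcomes by $1+\theta\zeta_{i,s}$. It does not affect taxes. The platform's expected cost is minimized at $\theta=0$, so

$$\gamma^s\,\mathbb E[\chi_{i,s}c_i'(e_{i,s})]+\mathbb E\Bigl[\zeta_{i,s}\sum_{t>s}\gamma^tc_i(e_{i,t})\Bigr]=0 .$$

The sum over $s$ converges absolutely. Using $\mathbb EZ_t=0$, we obtain

$$\langle\chi_ic_i'(e_i)\rangle+\bigl\langle Z_i\,(c_i(e_i)-c_i(e_i^*))\bigr\rangle=0. \tag{4}$$

**Step 2: linearization.** We have $\langle|Z|^4\rangle=O(T^3)$. For any uniformly bounded $Y\ge0$ with $\langle Y\rangle=O(1)$, Hölder's inequality gives

$$\langle|Z|Y\rangle\le\langle|Z|^4\rangle^{1/4}\langle Y^{4/3}\rangle^{3/4}=O(T^{3/4}). \tag{5}$$

Now $\chi_ic_i'(e_i)=c_i'(e_i^*)+O(|x|)$ and $c_i(e_i)-c_i(e_i^*)=c_i'(e_i^*)x_i+O(|x|^2)$. Substitute these into (4), apply (5) with $Y=|x|^2$, and divide by $c_i'(e_i^*)$. This yields $\langle x_iZ_i\rangle=-T+O(T^{3/4})$.

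Let $\tilde x_t=x_t\,\mathbb 1\{|x_t|\le T^{-1/8}\}\,\mathbb 1_{N_t^c}$. Then $|x-\tilde x|\le T^{1/8}|x|^2+\sqrt n\,\mathbb 1_N$. By (5) again,

$$\langle\tilde x_iZ_i\rangle=-T+O(T^{7/8}). \tag{6}$$

**Step 3: completing the square.** Let $\tilde q_t=-A^{-1}\mathrm{diag}(\lambda)Z_t/T$. Both $|\zeta_s-\xi(y_s)|$ and $|m(e_s)|$ are $O(|x_s|)$. Thus $q-\tilde q$ is a martingale with increments $O(|x_s|/T)$. Orthogonality of increments and (3) give $\langle|q-\tilde q|^2\rangle=O(1/T)$. By Cauchy–Schwarz and (6),

$$\langle\tilde x^\top Aq\rangle=-\frac1T\sum_i\lambda_i\langle\tilde x_iZ_i\rangle+o(1)=2L^*+o(1).$$

By (1), the conditional mean of $(u(y_s)-m(e_s))^\top A(u(y_s)-m(e_s))$ is $2L^*+O(|x_s|)$. Orthogonality and (3) then give

$$\langle q^\top Aq\rangle=\frac\gamma T\bigl(2L^*T+O(\sqrt T)\bigr)=2L^*+o(1).$$

Consequently,

$$\tfrac12\langle\tilde x^\top A\tilde x\rangle=L^*+\tfrac12\bigl\langle(\tilde x-q)^\top A(\tilde x-q)\bigr\rangle+o(1). \tag{7}$$

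Where $|x|\le T^{-1/8}$, Taylor's theorem gives $K-K^*=\frac12x^\top Ax+o(1)|x|^2$. Elsewhere, $K-K^*\ge\kappa|x|^2$. Hence

$$\langle(K-K^*)\mathbb 1_{N^c}\rangle\ge\tfrac12\langle\tilde x^\top A\tilde x\rangle+\kappa\langle|x\mathbb 1_{N^c}-\tilde x|^2\rangle-o(1).$$

Combine this with (7), the positive definiteness of $A$, and the inequality $|x\mathbb 1_{N^c}-q|^2\le2|x\mathbb 1_{N^c}-\tilde x|^2+2|\tilde x-q|^2$. ∎

### Proof of Theorem 1

If $\liminf\mathrm{Loss}$ is finite, pass to a subsequence that attains it and apply Lemma 1 with every $N_t$ empty. If $\mathrm{Loss}\to L^*$, the same inequality forces $\langle|e-e^*-q|^2\rangle\to0$. ∎

### Proof of Lemma 2

Let $t_0=\lceil T^{5/4}\rceil$. Applying Azuma–Hoeffding to each coordinate gives $\Pr[\sigma\le t_0]\le2n\exp(-\Omega(T^{1/4}))$. Also, $\gamma^{t_0}\le\exp(-T^{1/4})$. Hence $T\mathbb E\gamma^\sigma\to0$, and so $\langle F\rangle=\langle f(X)\rangle+o(1)$.

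Put $\Delta_s=f(X_{s+1})-f(X_s)$. By (3),

$$\langle f(X)\rangle=Tf(X_0)+\gamma T\langle\Delta\rangle .$$

The linear term in the Taylor expansion of $\Delta_s$ has mean zero, so $\mathbb E\Delta_s=O(T^{-2})$. This proves the first estimate. Under the additional hypotheses, uniformly in $s$,

$$\mathbb E\Delta_s=T^{-2}\Pr[\sigma>s]\Bigl(\tfrac12\mathrm{tr}(\nabla^2f(\bar x)\Sigma)+o(1)\Bigr).$$

The second estimate follows because $\sum_s\gamma^s\Pr[\sigma>s]=T(1-\mathbb E\gamma^\sigma)$. ∎

### Proof of Theorem 2

The displayed value of $L^*$ is the binary formula of Section 4.1. It is unchanged by reparametrizing effort, because $K'(e^*)=0$. Best responses exist: there are finitely many purchases, and each leads to a discounted MDP with countably many states, compact action sets and continuous data.

Let $\mathcal E=Dk_0+\langle c(e)\rangle-TK^*$ be the platform's excess expenditure under a best response.

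**Upper bound on $\mathcal E$.** Write $h^*=h(e^*)$, so that $\underline h\le h(1)<h^*<h(0)$. The platform could buy $\lceil Th^*\rceil$ permits and choose harm probability $a_t=k_t/T$ until $|a_t-a_0|>T^{-1/4}$. For large $T$ this is feasible, and the backlash does not start earlier. Under this strategy,

$$a_{t+1}-a_t=-\frac{H_t-a_t}{\gamma T},$$

which has conditional mean zero and variance $a_t(1-a_t)/(\gamma T)^2$.

Let $f=c\circ h^{-1}$. The function $f(a)+Da$ has minimum $K^*$ at $h^*$, where its second derivative is $K''(e^*)/h'(e^*)^2$. Since $a_0=h^*+O(1/T)$, Lemma 2 shows that the strategy costs

$$T\bigl(Da_0+f(a_0)\bigr)+\tfrac12f''(h^*)h^*(1-h^*)+o(1)=TK^*+L^*+o(1).$$

A best response costs no more, so $\mathcal E\le L^*+o(1)$.

**Cost of the backlash.** Let $r_j$ be the probability that the standard equals $e_h$ exactly $j$ periods after the backlash starts. Under any strategy, $r_0=1$ and

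$$r_{j+1}\ge h(1)+(1-h(1))(1-g)\,r_j .$$

The right side is nondecreasing in $r_j$ and has fixed point $\varphi$. Thus $r_j\ge\varphi$ for all $j$, and the regime costs at least $T\varphi c(e_h)$, discounted to its start.

**Lower bound on $\mathcal E$.** The balance satisfies $k_0=\sum_{s<t}\gamma^sH_s+\gamma^tk_t$. If $\tau<\infty$, then $k_\tau\ge T\underline h-1/\gamma$. If $\tau=\infty$, every $k_t$ is nonnegative. With $\pi=\mathbb E\gamma^\tau$, it follows that

$$k_0\ge\langle h(e)\mathbb 1_{t<\tau}\rangle+\pi(T\underline h-1/\gamma).$$

Let $B=\langle(K(e)-K^*)\mathbb 1_{t<\tau}\rangle\ge0$, and let $\beta>0$ be the difference between the two sides of (2). Adding the cost of the backlash gives

$$B+\pi(T\beta-D/\gamma)\ \le\ \mathcal E\ \le\ L^*+o(1). \tag{8}$$

**Conclusion.** By (8), both $B$ and $T\pi$ are bounded. So is $\mathrm{Loss}=B+O(T\pi)$. Apply Lemma 1 with $N_t=\{t\ge\tau\}$, for which $\langle\mathbb 1_N\rangle=T\pi$. It gives $B\ge L^*-o(1)$. Now (8) forces $T\pi\to0$ and $B\to L^*$, which proves both claims. ∎

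### Proof of Proposition 1

Without taxes, both types minimize $\langle c(e)\rangle$ over the same strategies. This quantity therefore has the same value in their equilibria. If a type with efficient effort $e^*$ has loss $o(T)$, then $\langle(e-e^*)^2\rangle=o(T)$, and so $\langle c(e)\rangle/T\to c(e^*)$. The two efficient efforts differ, since $c'+d'$ and $2c'+d'$ cannot vanish at the same point. As $c$ is strictly increasing, the two limits differ, a contradiction. ∎

### Proof of Lemma 3

Let $\tau$ be the first time the debt exceeds $1$. We have $Tb=\sum_{s<t}\gamma^sz_s+\gamma^tTb_t$. If $\tau<\infty$, then $Tb_\tau\le(T+R)/\gamma=T+(1+R)/\gamma$. If $\tau=\infty$, every $b_t$ is at most $1$. In both cases,

$$\sum_{s<\tau}\gamma^sz_s+\gamma^\tau T\ \ge\ Tb-(1+R)/\gamma .$$

The signal $z_s$ has conditional mean $e_s$, and effort equals $1$ from time $\tau$ onward. The left side therefore has expectation $\langle e\rangle$, which proves the first bound. The second follows from $c'(b)>0$ and

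$$c(e)\ge c(b)+c'(b)(e-b)+\tfrac\mu2(e-b)^2 .$$

For the upper bound on $V$, play $e_t=b_t$ until $|b_t-b|>T^{-1/4}$. This is feasible for large $T$ when $b$ lies in a fixed compact subset of $(0,1)$. The increments $b_{t+1}-b_t=(b_t-z_t)/(\gamma T)$ have conditional mean zero, so Lemma 2 gives cost $Tc(b)+O(1)$. ∎

### Proof of Theorem 3

**The regulation.** Let $G$ be the set of multiples of $1/\lceil T\rceil$ in $[0,1]$. Given reports $\hat c$, choose $a\in G^n$ to minimize

$$\sum_jV(a_j;\hat c_j)+Td(a), \tag{9}$$

breaking ties by a fixed rule. Tax platform $i$ the amount $\sum_{j\ne i}V(a_j;\hat c_j)+Td(a)$. Then run the effort accounts from $b_0=a$.

**Incentives.** Suppose the other platforms report and announce truthfully. Whatever platform $i$ reports, its least subsequent cost is $V(a_i;c_i)$. Its total expenditure is then (9) evaluated at the true costs. A truthful report minimizes this over $G^n$, so we have an ex post equilibrium.

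**Loss.** Fix a regular profile, and let $a^\circ$ be a grid point nearest to $e^*$. By Lemma 3 and the choice of $a$,

$$TK(a)-O(1)\le\sum_iV(a_i;c_i)+Td(a)\le TK(a^\circ)+O(1)=TK^*+O(1). \tag{10}$$

Thus $a\to e^*$, so $V(a_i;c_i)=Tc_i(a_i)+O(1)$. The second bound of Lemma 3 then gives $\langle|e-a|^2\rangle=O(1)$ in equilibrium. By Taylor's theorem,

$$\langle d(e)\rangle\le Td(a)+\sum_i\partial_id(a)\bigl(\langle e_i\rangle-Ta_i\bigr)+O(1).$$

Since $\partial_id<0$ and $\langle e_i\rangle\ge Ta_i-O(1)$, the right side is at most $Td(a)+O(1)$. Adding effort costs and using (10) gives $\mathrm{Loss}=O(1)$. ∎

### Proof of Theorem 4

All estimates below are uniform over reports, because the lists are finite.

**The regulation.** Each platform reports a member $\hat c_i$ of its list. Compute the efficient effort $a_0$ and the functions $u$ and $m$ for the reported profile. Tax platform $i$ the amount $T\bigl[\sum_{j\ne i}\hat c_j(a_{j,0})+d(a_0)\bigr]$.

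By (1), $m(a_0)=0$ and $\partial_im_i(a_0)=1$. For $a$ near $a_0$, define

$$v_i(y,a)=\frac{u_i(y)-m_i(a)}{\partial_im_i(a)} .$$

Since $m_i$ is affine in its $i$th argument,

$$\sum_yp(y\mid e_i,a_{-i})\,v_i(y,a)=e_i-a_i\qquad\text{for every }e_i\in[0,1]. \tag{11}$$

In *phase one*, all standards are $0$. The regulator publishes recommendations $a_t$, determined by $W_{i,t}=\hat c_i(a_{i,t})$ and

$$W_{i,t+1}=W_{i,t}-\frac{\hat c_i'(a_{i,t})\,v_i(y_t,a_t)}{\gamma T}. \tag{12}$$

The phase ends at the first time $\sigma$ with $|W_\sigma-W_0|>T^{-1/4}$. For large $T$, the recommendations up to and including time $\sigma$ are well defined and within $O(T^{-1/4})$ of $a_0$.

In *phase two*, the regulator runs the effort accounts. By Lemma 3 and $\min\hat c_i'>0$, there is a constant $\Gamma$ such that, for large $T$,

$$V(a_{i,\sigma}-\Gamma/T;\hat c_i)\ \le\ TW_{i,\sigma}\ \le\ V(a_{i,\sigma}+\Gamma/T;\hat c_i).$$

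Draw platform $i$'s initial debt from these two values, with probabilities that make the expectation of $V(\cdot\,;\hat c_i)$ exactly $TW_{i,\sigma}$.

The proposed strategies are to report truthfully, follow the recommendations in phase one, and play the truthful equilibrium of the accounts in phase two. Fix platform $i$, and let the others use these strategies.

**Case 1: platform $i$ reports truthfully.** Suppose it chooses effort $e$ at a time $t<\sigma$. By (11), (12) and convexity,

$$c_i(e)+\gamma T\,\mathbb E_tW_{i,t+1}=c_i(e)-c_i'(a_{i,t})(e-a_{i,t})+\gamma TW_{i,t}\ \ge\ TW_{i,t},$$

with equality at $e=a_{i,t}$. At time $\sigma$ its least expected continuation cost is exactly $TW_{i,\sigma}$. Iterating the inequality, with $W$ bounded, shows that the proposed strategy is optimal after every history. Its effort cost is $Tc_i(e_i^*)$, and its total expenditure is exactly $TK^*$.

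**Case 2: platform $i$ misreports.** By hypothesis, $a_0\ne e^*$. Applying Taylor's theorem to $\hat c_i^{-1}$ in (12) gives

$$a_{i,t+1}=a_{i,t}-\frac{v_i(y_t,a_t)}{\gamma T}+O(T^{-2}).$$

By (11), any effort at a time $t<\sigma$ therefore satisfies

$$e_{i,t}+\gamma T\,\mathbb E_ta_{i,t+1}=Ta_{i,t}+O(1/T).$$

By Lemma 3, expected effort in phase two, discounted to time $\sigma$, is at least $Ta_{i,\sigma}-O(1)$. Summing over both phases gives $\langle e_i\rangle\ge Ta_{i,0}-O(1)$ under every strategy.

The true cost is increasing and convex, so $\langle c_i(e_i)\rangle\ge Tc_i(a_{i,0})-O(1)$. Including the tax, the platform spends at least $TK(a_0)-O(1)$, where $K$ is the true social cost. There are finitely many profiles and misreports, and $K(a_0)>K^*$ for each. For large $T$, misreporting is therefore strictly worse than Case 1.

**Loss.** In equilibrium, $W$ is a martingale up to time $\sigma$, by (11). Let $P=\mathrm{diag}(c_i'(e_i^*))$. Then $T^2$ times the conditional covariance of its increments tends uniformly to $P\,\mathbb E_*[uu^\top]\,P$.

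Let $f(W)=K(c_1^{-1}(W_1),\dots,c_n^{-1}(W_n))$. Since $\nabla K(e^*)=0$, we have $\nabla^2f(W_0)=P^{-1}AP^{-1}$. Lemma 2 and (1) give

$$\mathrm{Loss}=\tfrac12\,\mathbb E_*[u^\top Au]+o(1)=L^*+o(1).$$

Finally, positive standards occur only in phase two, whose expected discounted length $T\mathbb E\gamma^\sigma$ tends to zero. ∎
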